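# The Price of a Zero Flow: Power Laws in the Minimum Cost of Network Error Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum cost of a network error correction flow is defined on a closed feasible region, so an optimal flow may vanish on edges that every code has to use. We ask how much must really be paid to send $n$ bits. The setting is deterministic zero-error coding on an acyclic network with one source, one sink, edge prices 0 or 1, and an omniscient adversary that attacks any $z$ edges. For every rational $\alpha\in(0,1/2]$, we construct a network and a value of $z$ for which the minimum cost flow is free, while the cheapest code for $n$ bits costs $\Theta(n^\alpha)$. We also show that, as the network and $z$ vary, the upper growth exponents of this cost are dense in $[0,1]$. In particular, no power saving holds for all networks. The proofs use a composable network whose cost is determined, up to constant factors, by an extremal problem on digraphs without short cycles. The exponents that we obtain above $1/2$ are expressed through this problem, but are not evaluated.**

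***Index Terms*—Byzantine adversary, network error correction, minimum cost, finite block length, dominating digraphs.**

## I. Introduction

Network error correction protects a message against an adversary that rewrites the signals on some edges [2]. When edges have unequal rates, optimal codes may need nonlinear checks at intermediate nodes [3], and the same is true for attacks on nodes [4].

Xiao, Li, Zhao, Xu, and Wang [1] put a price on each edge and asked for the cheapest flow that supports a given rate. Their edges have no capacity limits, and their feasible region is the closure of the set of flows that carry a code. These two choices interact. Every edge can carry a sublinear number of bits without appearing in the cost, and such bits can be indispensable.

*Example 1:* Let the adversary attack any one edge. The source has two free edges to a node $u$ and three to a node $w$. There are three free edges from $u$ to the sink. Three edges of price 1 join $u$ to $w$, and three more join $w$ to the sink. Each triple is reliable under majority decoding.

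The source sends the $n$-bit message on all its edges. Node $u$ forwards its two copies to the sink and tells $w$ a position where they differ, if there is one. Node $w$ reports the true bit at that position. The cost is $3\lceil\log n\rceil+3$, so the minimum cost in the sense of [1] is zero. Yet the free edges alone have a cut of size two and support no code.

This paper asks how large the cost hidden by the closure can be, and which growth rates it can have.

It is known that limits of this kind need not be attained. Kim, Ho, Effros, and Avestimehr approach capacity by reserving a signaling bit [3, Lemma 7]. Huang, Langberg, and Kliewer gave a single-source single-sink network whose capacity is not achievable [5]. For adversaries restricted to given edges, exact finite-alphabet capacities are known for the Diamond Network [6] and, recently, for a family that contains it [7]. The losses proved unavoidable in these examples are a bounded number of bits. We are not aware of an earlier network error correction problem whose overhead was proved to be polynomial but sublinear.

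We obtain the following results for deterministic zero-error codes on acyclic networks with prices in $\{0,1\}$. The adversary may attack any $z$ edges, where $z$ depends on the network but not on $n$.

1) For every rational $\alpha\in(0,1/2]$, some network has minimum cost zero and needs cost $\Theta(n^\alpha)$ for $n$ bits (Theorem 3). The square root occurs with $z=14$.

2) For every even $k$, some network has minimum cost zero and needs cost $\Omega(n^{k/(k+2)})$. Moreover, the upper growth exponents are dense in $[0,1]$ (Theorem 4).

3) The same growth rates occur as second-order terms when the minimum cost is positive (Corollary 1).

Several ingredients come from elsewhere. Naming a position where two candidates differ is standard in interactive communication [8]. Making two attacked transmissions look alike underlies the Singleton-type bounds of [2], [3]. Digraphs of large girth in which every small set is dominated were constructed in [10]. Our estimates for a layered version adapt Erdős's arguments for Schütte's tournament problem [9], and resemble bounds for missing item finding [11]. The cyclic condition (1) below is reminiscent of the grid Ramsey problem [12]. What is new here is a network that forces *every* code to contain such a digraph, together with a converse that survives composition.

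*Paper Outline:* Section II defines the cost of a finite message. Section III introduces the digraph problem. Section IV builds the main network for an adversary with two possible attacked sets, and Section V passes to arbitrary sets of $z$ edges. Section VI derives the growth rates, and Section VII concludes.

*Notations:* Logarithms have base 2. Indices $j$ range over $\mathbb Z_k$. Implicit constants may depend on the network.

## II. Problem Formulation

A network is a finite directed acyclic multigraph with a source $s$, a sink $t$, and prices $\psi_e\in\{0,1\}$. Edges of price 0 are *free*, and the others are *paid*. As in [3], edges transmit whole words in topological order.

The *view* of the source is the message. The view of any other node is the list of words delivered to it. A *code* for a finite message set $\mathcal M$ gives each edge $e$ a length $n_e\ge0$ and a map from the views of its tail to $\{0,1\}^{n_e}$.

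A *run* has a message and an attacked set of edges. An attacked edge delivers an arbitrary word of its length. Every other edge is *faithful*, that is, it delivers the word sent on it. A code is *$z$-error-correcting* if any two runs with different messages, each with at most $z$ attacked edges, give the sink different views.

*Definition 1 (Cost and Overhead):* Let $C(n)$ be the minimum of $\sum_e\psi_en_e$ over all $z$-error-correcting codes for $\{0,1\}^n$. When $C$ is finite, put
$$\mu=\lim_{n\to\infty}\frac{C(n)}n,\qquad \Delta(n)=C(n)-\mu n .$$
The *overhead exponent* is $\limsup_{n\to\infty}\log(1+\Delta(n))/\log n$.

Running two codes side by side shows that $C$ is subadditive. Hence the limit exists, and $0\le\Delta(n)=o(n)$. In the notation of [1], $n=NR$ and $n_e=Nf_e$, and $\mu R$ is the minimum cost at rate $R$.

## III. Dominating Digraphs Without Short Cycles

*Definition 2:* Let $k\ge2$, and let $\mathbf b=(b_0,\dots,b_{k-1})$ be positive integers. An *$(l,\mathbf b)$-digraph* has disjoint nonempty layers $\mathcal Q_j$ with $|\mathcal Q_j|\le2^{b_j}$, and satisfies the following conditions.

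- Every arc goes from some $\mathcal Q_j$ to $\mathcal Q_{j+1}$.
- Every set of at most $l$ vertices in one layer has a common out-neighbor.
- There is no directed cycle of length $k$.

Let $\Lambda(\mathbf b)$ be the largest $l$ for which one exists, and write $\Lambda_k(c)=\Lambda(c,\dots,c)$.

A directed $2k$-cycle shows that $\Lambda(\mathbf b)\ge1$. If $l\ge\max_j|\mathcal Q_j|$, the common out-neighbors of whole layers form a $k$-cycle, so $\Lambda(\mathbf b)$ is finite. It is nondecreasing in each $b_j$.

*Lemma 1:*

1) If $k=2r$ and $b_0,b_r\le c$, then $\Lambda(\mathbf b)\le c^{1/r}$.

2) Let $k=2r$, and let the integer $c$ be sufficiently large. If $b_0,b_r\ge c$ and all other $b_j\ge c^2$, then $\Lambda(\mathbf b)\ge\lfloor(c/2)^{1/r}\rfloor$.

3) If $c\ge l^{k-1}\lceil\log(l^k+1)\rceil$, then $\Lambda_k(c)\ge l$.

The proof is in the Appendix. Parts 1 and 2 match when two layers are small and the others are much larger. To use this, we will need links of different effective sizes at the same price.

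## IV. The Ring Construction

### A. Testers

A *tester* is an acyclic network whose source has no incoming edges, whose sink has no outgoing edges, and whose edges have one of four types: *red*, *blue*, *wide*, or *narrow*. Red and blue edges are called *colored*. Wide and narrow edges are never attacked. A code has *width* $c$ if every narrow edge has length at most $c$. The other lengths are unrestricted.

A *collision* of $(m,m')$ consists of two runs that give the sink the same view. The *red run* has message $m$ and attacks the red edges. The *blue run* has message $m'$ and attacks the blue edges.

*Definition 3:* A tester *separates $n$ bits* at width $c$ if some code of width $c$ for $\{0,1\}^n$ has no collision with $m\ne m'$.

For the converse we need more than one collision. A *probe* on a colored edge is a map from the words of that edge to $\{0,1\}^c$. Fix a code and a probe on every colored edge. A set $\mathcal S\subseteq\mathcal M$ is *confusable* if there are values $\tau_e$ with the following property: every $(m,m')\in\mathcal S^2$ has a collision in which, in both runs, each colored edge $e$ delivers a word with probe value $\tau_e$. Subsets of confusable sets are confusable.

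*Definition 4:* A tester *reveals at most $a$ bits* at width $c$ if, for every finite $\mathcal M$, every code of width $c$, and all probes, $\mathcal M$ can be partitioned into at most $2^a$ confusable sets.

Let $\mathcal T_0$ be a single narrow edge. At width $c$, it separates $c$ bits and reveals at most $c$ bits. The probes will be needed in Section V.

### B. The Ring

Let $\mathcal H,\mathcal H_0,\dots,\mathcal H_{k-1}$ be testers. Their *ring* has a source $s$, a sink $t$, and the nodes below. A node marked *public* also has a wide edge to $t$. All copies of testers have $t$ as their sink and are otherwise disjoint.

| Node | Incoming edges | Further structure |
|---|---|---|
| $v_j$ | red from $s$ | |
| $u_j$ | blue from $v_j$; red from $s$ | public |
| $u'_j$ | red from $u_j$ | source of a copy of $\mathcal H_j$ |
| $u''_j$ | blue from $u'_j$ | public |
| $w_j$ | wide from $v_j$; wide from $u''_{j-1}$ | source of a copy of $\mathcal H$ |
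| $g$ | blue from $s$ and from every $v_j$ | public |
| $g'$ | wide from $s$; narrow from $g$ | narrow edge to $t$ |

The rows are in topological order, so the ring is acyclic and is again a tester.

*Theorem 1 (Ring):* Fix a width $c\ge1$ and positive integers $a,b_0,\dots,b_{k-1}$ with all $b_j\le a$.

1) Suppose that $\mathcal H$ separates $a$ bits and each $\mathcal H_j$ separates $b_j$ bits. Then the ring separates $n$ bits whenever $2\le n\le a\Lambda(\mathbf b)$ and $k\lceil\log n\rceil\le c$.

2) Suppose that $\mathcal H$ reveals at most $a$ bits and each $\mathcal H_j$ reveals at most $b_j$ bits, where $b_j\ge c$. Then the ring reveals at most $13ka\Lambda(2\mathbf b)$ bits.

*Interpretation:* In the red run, the adversary gives $v_j$ a decoy $x_j$. Nodes $g$ and $g'$ force $x_j\ne m'$. Node $u_j$ sees both $x_j$ and $m'$, and could easily choose a query that distinguishes them. However, its query goes to $w_{j+1}$, which holds $x_{j+1}$ or $m'$. The code must ensure that at least one of these $k$ misdirected queries succeeds. The path through $u'_j$ and $u''_j$ acts as a query link whose effective size is set by $\mathcal H_j$.

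### C. Achievability

*Proof of Theorem 1, part 1:* Fix an $(l,\mathbf b)$-digraph with $l=\Lambda(\mathbf b)$. Identify each layer with a subset of $\mathbb F_{2^a}$. Identify the messages with distinct polynomials of degree less than $l$ over this field. The code is as follows.

- The source sends the message on all its edges, and each $v_j$ forwards its input. Each public node sends its whole view to $t$.
- If $u_j$ holds two different polynomials, they agree at fewer than $l$ points of $\mathcal Q_{j-1}$. It sends a common out-neighbor of these points to $u'_j$, as a $b_j$-bit word. If there are no such points, or the polynomials are equal, it sends a fixed vertex of $\mathcal Q_j$.
- Node $u'_j$ uses its input as the message of a separating code on $\mathcal H_j$. It also forwards this input to $u''_j$, which forwards it to $w_{j+1}$.
- Node $w_j$ evaluates the polynomial from $v_j$ at the point from $u''_{j-1}$, taking the value 0 if that word names no point. It uses the value as the message of a separating code on $\mathcal H$.
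- For each $j$, node $g$ names a bit position where its words from $s$ and $v_j$ differ, or position 1 if they are equal. Node $g'$ sends the message bits at these $k$ positions to $t$.

This code has width $c$. Suppose that it has a collision of $(m,m')$ with $m\ne m'$. Node $v_j$ receives $m'$ in the blue run. Let $x_j$ be what it receives in the red run.

A public node has the same view in both runs. Red edges are faithful in the blue run, and blue edges are faithful in the red run. Hence, in both runs, $u_j$ holds $(x_j,m')$ and $g$ holds $(m,x_0,\dots,x_{k-1})$. If some $x_j=m'$, then $g$ names a position where $m$ and $m'$ differ, and $g'$ distinguishes the runs. Therefore every $x_j\ne m'$.

Let $p_j\in\mathcal Q_j$ be the word that $u_j$ sends toward $u'_j$. In the blue run, $u'_j$ receives $p_j$. The two runs restrict to a collision on the copy of $\mathcal H_j$, so $u'_j$ receives $p_j$ in the red run too. Thus $u''_j$ receives $p_j$ in the red run and, being public, in both runs.

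The runs also restrict to a collision on the copy of $\mathcal H$ at $w_{j+1}$, which gives $x_{j+1}(p_j)=m'(p_j)$. By the rule at $u_{j+1}$, there is an arc $p_j\to p_{j+1}$. This holds for every $j$, so the digraph has a $k$-cycle, a contradiction. □

### D. Converse

*Proof of Theorem 1, part 2:* Fix a nonempty $\mathcal M$, a code of width $c$, and probes. On an edge leaving $s$ or some $v_j$, let $[x]$ denote the word carried in the error-free run with message $x$. Whenever we choose a partition into confusable sets, we also fix the values $\tau_e$ for each part.

*Step 1 (Queries).* For $x,m\in\mathcal M$, let $y_j(x,m)$ be the word that $u_j$ sends toward $u'_j$ when it receives $[x]$ from $v_j$ and $[m]$ from $s$.

The words of the edge $u_j\to u'_j$ form a message set for the copy of $\mathcal H_j$. Partition them into at most $2^{b_j}$ confusable sets, and refine the partition by the probe on $u_j\to u'_j$. Let $\mathcal Q_j$ consist of one representative of each part. Then $|\mathcal Q_j|\le2^{b_j+c}\le2^{2b_j}$. Let $q_j(x,m)\in\mathcal Q_j$ be the representative of $y_j(x,m)$.

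*Step 2 (Answers).* Fix $p\in\mathcal Q_{j-1}$. Suppose that $u'_{j-1}$ receives $p$, that its edge to $u''_{j-1}$ is faithful, and that $v_j$ receives $[x]$. Then the view of $w_j$ is a function of $x$. This defines a code with message set $\mathcal M$ on the copy of $\mathcal H$ at $w_j$.

Partition $\mathcal M$ into at most $2^a$ confusable sets for this code, and refine by the probe value of $[x]$ on $s\to v_j$. Let $h_j(p,x)$ be the part containing $x$. For each $p$, there are at most $2^{a+c}\le2^{2a}$ parts.

*Step 3 (Few decoys suffice).* Put $l=\Lambda(2\mathbf b)+1$. For every $l$-tuple of elements $p$ of $\mathcal Q_{j-1}$, take the common refinement of the $l$ partitions $h_j(p,\cdot)$, and choose one message from each nonempty part. Let $\mathcal X_j$ be the set of all messages chosen. Then
$$|\mathcal X_j|\le2^{2al}\cdot2^{2al}=2^{4al}.$$

Given $m\in\mathcal M$, form a digraph on disjoint copies of the sets $\mathcal Q_j$. For each $p\in\mathcal Q_{j-1}$ and each $x\in\mathcal X_j$ with $h_j(p,x)=h_j(p,m)$, draw an arc from $p$ to $q_j(x,m)$.

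Any $l$ vertices of $\mathcal Q_{j-1}$, with repetitions allowed, have a common out-neighbor. Indeed, take for $x$ the message chosen from the part of their common refinement that contains $m$. Since $l>\Lambda(2\mathbf b)$, the digraph has a $k$-cycle. Thus there are $x_j\in\mathcal X_j$ and $p_j\in\mathcal Q_j$ such that, for all $j$,
$$q_j(x_j,m)=p_j,\qquad h_j(p_{j-1},x_j)=h_j(p_{j-1},m). \tag{1}$$
Fix one such choice for each $m$.

*Step 4 (The partition).* The *signature* of $m$ consists of:

- the chosen list $(x_j,p_j)_j$;
- the probe values of $[m]$ on the $k$ edges $s\to u_j$ and on $s\to g$;
- the word $\omega$ that $g$ sends to $g'$ on receiving $[m]$ from $s$ and $[x_j]$ from each $v_j$;
- the word that $g'$ sends to $t$ on receiving $[m]$ and $\omega$.

Since $l\le2\Lambda(2\mathbf b)$ and $c\le a$, the logarithm of the number of signatures is at most
$$k(4al+2a)+(k+3)c\le13ka\Lambda(2\mathbf b).$$
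It remains to show that the messages with a given signature form a confusable set.

*Step 5 (The collision).* Let $m$ and $m'$ have the same signature. Let the colored edges outside the copies deliver the following words.

| Edge | Color | Red run | Blue run |
|---|---|---|---|
| $s\to v_j$ | red | $[x_j]$ | $[m']$ |
| $s\to u_j$ | red | $[m']$ | $[m']$ |
| $v_j\to u_j$ and $v_j\to g$ | blue | $[x_j]$ | $[x_j]$ |
| $s\to g$ | blue | $[m]$ | $[m]$ |
| $u_j\to u'_j$ | red | $p_j$ | $y_j(x_j,m')$ |
| $u'_j\to u''_j$ | blue | the word sent on view $p_j$ | the same word |

Every blue edge in the table is faithful in the red run, and every red edge is faithful in the blue run. Each public node has the same view in both runs. Node $g'$ receives $\omega$ in both runs, and its outputs agree by the last item of the signature.

The copy of $\mathcal H_j$ has messages $p_j$ and $y_j(x_j,m')$. By (1) for $m'$, these lie in one part from Step 1. The copy of $\mathcal H$ at $w_j$ uses the code defined by $p_{j-1}$, with messages $x_j$ and $m'$. Again by (1), these lie in one part from Step 2. Complete the two runs inside each copy by the collision that its part provides. The sink now has the same view in both runs.

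Finally, consider the probes. Inside the copies, their values are determined by the parts, hence by $(x_j,p_j)_j$. On $s\to v_j$ and $u_j\to u'_j$, the refinements in Steps 2 and 1 show that both runs have the probe value of $[x_j]$ and of $p_j$, respectively. On the remaining edges, the values are listed in the signature or are determined by $(x_j,p_j)_j$. Thus all probe values depend only on the signature. □

## V. From Two Attacked Sets to Any $z$ Edges

In a tester, the two attacked sets are prescribed. We now force an unrestricted adversary to choose them.

*Theorem 2 (Reduction):* Let $\mathcal T$ be a tester with $\rho_R$ red and $\rho_B$ blue edges, and put $z=\rho_R+\rho_B+1$. There are a network and a constant $K$ such that the following hold for all $n\ge2$ and $c\ge1$.

1) If $\mathcal T$ separates $n$ bits at width $c$, then $C(n)\le K(c+\log n)$.

2) If $C(n)\le c$ and $\mathcal T$ reveals at most $a$ bits at width $c$, then $n\le a+2c$.

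*Proof:* A *trunk* is a set of $2z+1$ parallel edges with a common price. Modify $\mathcal T$ as follows.

- Replace each wide edge by a free trunk and each narrow edge by a paid trunk.
- Replace each colored edge $e=(u,v)$ by a free trunk $u\to e^-$, a single free edge $e^-\to e^+$, and a free trunk $e^+\to v$. The single edge keeps the name and color of $e$.
- For each color $\chi\in\{R,B\}$, add nodes $P_\chi$ and $D_\chi$. Join $s$ to $P_\chi$ by a *bundle* of $z-\rho_\chi$ free edges. Add free trunks $P_\chi\to t$, $P_\chi\to D_\chi$, and $s\to D_\chi$. Add a paid trunk $D_\chi\to e^-$ for each edge $e$ of color $\chi$.
- Add a node $J$, with a free trunk from $s$ and paid trunks from $P_R$, $P_B$, and every $e^+$. Add a paid trunk $J\to t$.

The result is acyclic. The two bundles together have $z+1$ edges.

(1) Make every trunk reliable by repetition and majority decoding. Run the separating code on the edges inherited from $\mathcal T$.

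Define the *digest* of a list of $n$-bit words to contain, for each two entries, a position where they differ, or position 1 if they are equal. A list of at most $z+1$ words has a digest of $O(\log n)$ bits.

The source sends the message on every bundle edge and to $D_R$, $D_B$, and $J$. Node $P_\chi$ sends its received list to $t$ and $D_\chi$, and sends the digest of this list to $J$. Node $D_\chi$ appends the message to the list, and sends the resulting digest to $J$ through every edge $e$ of color $\chi$, by way of $e^-$ and $e^+$. Node $J$ sends $t$ all the digests it receives, with the message bits at all valid positions named in them. The cost is $O(c+\log n)$.

Suppose that two runs with messages $m\ne m'$, each attacking at most $z$ edges, give the sink the same view. Then each $P_\chi$ has the same list in both runs. Also, no position where $m$ and $m'$ differ reaches $J$ in either run. In particular, neither list contains both messages.

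If a list omits $m$, its whole bundle is attacked in the run with message $m$. The two bundles have $z+1$ edges, so $m$ is not omitted by both lists. The same holds for $m'$. After exchanging the runs if necessary, the list at $P_R$ contains $m'$ but not $m$, and the list at $P_B$ contains $m$ but not $m'$.

In the run with message $m$, node $D_R$ therefore names a position where $m$ and $m'$ differ. This position does not reach $J$, so every red edge is attacked. Together with the bundle into $P_R$, this accounts for all $z$ attacked edges. Likewise, the other run attacks exactly the blue edges and the bundle into $P_B$. The runs thus induce a collision of the separating code, a contradiction.

(2) Take a $z$-error-correcting code of cost at most $c$. We will attack no trunk, so we treat each trunk as one edge. There is a set $\mathcal M$ of at least $2^{n-c}$ messages on which the paid trunks leaving $P_R,P_B,D_R,D_B$ carry fixed words in the error-free run.

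Define a code for $\mathcal M$ on $\mathcal T$ as follows. For each colored edge $e=(u,v)$, node $u$ simulates $e^-$, using the fixed word from $D_\chi$, and node $v$ simulates $e^+$. All other maps are unchanged. This code has width $c$. Take as the probe on $e$ the word that $e^+$ sends to $J$, padded to $c$ bits.

Suppose that $n>a+2c$. Then some confusable set $\mathcal S\subseteq\mathcal M$ has more than $2^c$ elements. Give $J$ the probe values of $\mathcal S$ and the fixed words from $P_R$ and $P_B$. Its output is then a function of the message, with at most $2^c$ values. Choose distinct $m,m'\in\mathcal S$ with the same output, and take their collision.

Lift the red run to the network by attacking the red edges and the bundle into $P_R$. The red edges deliver their words from the collision, and the bundle delivers its error-free words for $m'$. Nodes $P_B$ and $D_B$ have their error-free views for $m$, so the blue edges behave as in the simulated code. The outputs of $D_R$ affect only red edges, which are overwritten. Hence this run reproduces the red run on $\mathcal T$.

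Lift the blue run symmetrically, with the bundle into $P_B$ delivering its error-free words for $m$. Each lifted run attacks $z$ edges. In both, $P_R$ has its error-free view for $m'$, and $P_B$ has its error-free view for $m$. Node $J$ receives the prescribed paid words, so its outputs agree. The sink therefore has the same view in both runs, a contradiction. □

## VI. Growth of the Minimum Cost

### A. Exact Power Laws

*Theorem 3 (Rational Exponents):* For every rational $\alpha\in(0,1/2]$, there are a network and an integer $z$ such that $C(n)=\Theta(n^\alpha)$. In particular, $\mu=0$.

Say that a tester has *order* $\gamma$ if, at all large widths $c$, it separates $\Omega(c^\gamma)$ bits and reveals at most $O(c^\gamma)$ bits. The theorem follows from a way of raising the order.

*Lemma 2:* Let $\mathcal H$ have order $\gamma\ge1$, and let $r$ be a positive integer. If $r=1$ or $\gamma\ge2$, then some tester has order $\gamma+1/r$.

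*Proof:* Form the ring with $k=2r$, with $\mathcal H_0=\mathcal H_r=\mathcal T_0$, and with all other $\mathcal H_j=\mathcal H$.

For separation, let $\mathcal H$ separate $a=\Theta(c^\gamma)$ bits. Choose a constant $\varepsilon\in(0,1]$ so that $c'=\lfloor\varepsilon c\rfloor$ satisfies $c'\le a$, and also $c'^2\le a$ if $r\ge2$. Put $b_0=b_r=c'$ and all other $b_j=c'^2$. By Lemma 1(2) and Theorem 1(1), the ring separates
$$n=a\lfloor(c'/2)^{1/r}\rfloor=\Theta(c^{\gamma+1/r})$$
bits. The condition $k\lceil\log n\rceil\le c$ holds for large $c$.

For the converse, let $\mathcal H$ reveal at most $a=O(c^\gamma)$ bits, where we may assume $a\ge c$. Put $b_0=b_r=c$ and all other $b_j=a$. By Theorem 1(2) and Lemma 1(1), the ring reveals at most $13ka(2c)^{1/r}=O(c^{\gamma+1/r})$ bits. □

*Proof of Theorem 3:* Write $1/\alpha=2+i/r$ with integers $i\ge0$ and $r\ge1$. The tester $\mathcal T_0$ has order 1. One application of Lemma 2 with increment 1 gives order 2. Then $i$ applications with increment $1/r$ give order $1/\alpha$.

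Apply Theorem 2 to this tester. Part 1 gives $C(n)=O(n^\alpha)$. Part 2, with $c=\max\{C(n),c_0\}$ for a sufficiently large constant $c_0$, gives $n=O(c^{1/\alpha})$. Hence $C(n)=\Omega(n^\alpha)$. □

*Example 2:* For $\alpha=1/2$, the tester is one ring with $k=2$ whose components are all $\mathcal T_0$. It has six red and seven blue edges. The resulting network has $z=14$ and $C(n)=\Theta(\sqrt n)$.

### B. Exponents up to One

For even $k$, define
$$\beta_k=\liminf_{c\to\infty}\frac{\log\Lambda_k(c)}{\log c}.$$
Parts 1 and 3 of Lemma 1 give
$$\frac1{k-1}\le\beta_k\le\frac2k. \tag{2}$$

*Theorem 4 (Density):* For every even $k\ge2$ and every integer $i\ge1$, there are a network and an integer $z$ such that
$$C(n)=\Theta\big(\min\{c:\ c\,\Lambda_k(c)^i\ge n\}\big). \tag{3}$$
This network has $\mu=0$ and overhead exponent $1/(1+i\beta_k)$. These exponents are dense in $[0,1]$. For $i=1$,
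$$C(n)=\Omega\big(n^{k/(k+2)}\big)\quad\text{and}\quad C(n)=O\big(n^{1-1/k}(\log n)^{1/k}\big). \tag{4}$$

*Proof:* Let $\mathcal T_i$ be the ring with all $\mathcal H_j=\mathcal T_0$ and with $\mathcal H=\mathcal T_{i-1}$. Put $F(c)=c\Lambda_k(c)^i$. This function is strictly increasing, and $F(c)\le c^{i+1}$ by Lemma 1(1).

Apply Theorem 1 inductively. At all large widths $c$, the tester $\mathcal T_i$ separates $F(c)$ bits. At every width $c\ge1$, it reveals at most $c(13k\Lambda_k(2c))^i$ bits.

Let $c^*(n)$ be the minimum in (3), and apply Theorem 2. Since $c^*(n)\ge n^{1/(i+1)}$, part 1 gives $C(n)=O(c^*(n))$. With $c=\max\{C(n),1\}$ and $K'=(13k)^i+2$, part 2 gives
$$n\le c(13k\Lambda_k(2c))^i+2c\le F(K'c).$$
Thus $c^*(n)\le K'c$, which proves (3).

For large $n$ we have $F(c^*(n)-1)<n$, and for every $c$ we have $c^*(F(c))=c$. Hence
$$\limsup_{n\to\infty}\frac{\log c^*(n)}{\log n}=\Big(\liminf_{c\to\infty}\frac{\log F(c)}{\log c}\Big)^{-1}=\frac1{1+i\beta_k}.$$
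This is less than 1, so $\mu=0$ and $\Delta=C$. By (2), the numbers $1/(1+i\beta_k)$ for $i=0,1,2,\dots$ decrease from 1 toward 0 in steps of at most $2/k$. Letting $k$ grow proves density.

For $i=1$, Lemma 1(1) gives $F(c)\le c^{1+2/k}$, and hence the lower bound in (4). The upper bound follows from Lemma 1(3) with $l=\lceil(n/\log n)^{1/k}\rceil$. □

### C. Positive Minimum Cost

*Corollary 1:* Each function $C(n)$ in Theorems 3 and 4 is also the overhead $\Delta(n)$ of a network with $\mu=2z+1$.

*Proof:* Join the old sink to a new sink by a paid trunk. Decoding and repeating costs $C(n)+(2z+1)n$.

Conversely, the view of the old sink must determine the message, so the old edges cost at least $C(n)$. Each new edge must carry different words in the error-free runs of any two messages. Otherwise, attacking $z$ of the other $2z$ new edges in each run would confuse the new sink. The new trunk therefore costs at least $(2z+1)n$. □

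## VII. Conclusion

The edges on which an optimal flow vanishes can carry a polynomial number of bits. Every rational exponent in $(0,1/2]$ occurs with matching bounds, and the overhead exponents are dense in $[0,1]$. By (4), bringing the cost per bit within $\varepsilon$ of its limit can require messages of length $\Omega(\varepsilon^{-(k+2)/2})$, for any fixed even $k$. Thus no polynomial of fixed degree bounds the required block length for all networks.

We have not evaluated any exponent strictly between $1/2$ and 1. For our networks, this amounts to closing the gap in (2). Also, $z$ is unbounded over our constructions, and we have not determined which exponents occur for a fixed $z$.

## Appendix: Proof of Lemma 1

(1) Take an $(l,\mathbf b)$-digraph. We may assume that $c$ is an integer. Call $p'$ a *successor* of $p$ if a directed path of length $r$ leads from $p$ to $p'$. Grouping vertices $l$ at a time in each layer shows that any set of at most $l^r$ vertices of $\mathcal Q_0$ has a common successor in $\mathcal Q_r$. The same holds with these two layers exchanged. No two vertices are successors of each other, since that would give a $k$-cycle.

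Start with $\mathcal X=\mathcal Q_0$ and $\mathcal Y=\mathcal Q_r$. While both are nonempty, counting the pairs in $\mathcal X\times\mathcal Y$ shows that some vertex in one set has at most half of the other set as successors. Select that vertex, and replace the other set by those successors.

Eventually one set is empty, after it has been replaced at most $c+1$ times. The vertices selected at those replacements lie in one layer and have no common successor. Hence $l^r\le c$.

(2) Put $L=\lfloor c/2\rfloor$ and $l=\lfloor(c/2)^{1/r}\rfloor$, so that $l^r\le L$. Take disjoint sets $\mathcal X$ and $\mathcal Y$ of size $2^c$, and orient each edge between them independently and uniformly. The probability that some $L$ vertices on one side have no common out-neighbor is at most
$$2\cdot2^{cL}\exp(-2^{c-L}),$$
which is less than 1 for large $c$. Fix an orientation where this does not happen.

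For $0\le i<r$, let $\mathcal Q_i=\mathcal X^{l^i}$ and $\mathcal Q_{r+i}=\mathcal Y^{l^i}$. These layers have the permitted sizes, since $cl^i\le c^2$. Between consecutive layers, draw arcs as follows.

- An arc enters a layer other than $\mathcal Q_0$ and $\mathcal Q_r$ when every entry of its tail is an entry of its head.
- An arc enters $\mathcal Q_0$ or $\mathcal Q_r$ when its head is an out-neighbor, in the fixed orientation, of every entry of its tail.

Any $l$ vertices in a layer have a common out-neighbor, by concatenation in the first case and by $l^r\le L$ in the second. A $k$-cycle through $x\in\mathcal Q_0$ and $y\in\mathcal Q_r$ would orient the edge $xy$ in both directions.

(3) Let $|\mathcal X|=l^k+1$ and $\mathcal Q_i=\mathcal X^{l^i}$ for $0\le i<k$. For arcs into $\mathcal Q_1,\dots,\mathcal Q_{k-1}$, use the first rule in part 2. Join $p\in\mathcal Q_{k-1}$ to $x\in\mathcal Q_0$ when $x$ is not an entry of $p$. Any $l$ vertices of the last layer have at most $l^k$ entries in total, so they have a common out-neighbor. On a $k$-cycle, the vertex $x\in\mathcal Q_0$ would have to be an entry of the last tuple, which the final arc forbids. □
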